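# Minimizing the Over-Approximation Zone Attains the Convex Relaxation Barrier on Wide Smoothed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast robustness verifiers enclose each non-linear unit between two linear bounds. Many of them, including Ti-Lin for MaxPool, choose the pair that encloses the smallest volume. This criterion is local, and on small examples it can be arbitrarily bad. We prove that it is asymptotically optimal on wide networks.

Take any network of fixed depth and width $n$ whose weight matrices are dense and bounded in spectral norm, and add Gaussian noise of any fixed size to its biases. With probability $1-o(1)$, backsubstitution with minimum-volume bounds certifies at least a $1-n^{-1/16}$ fraction of the radius certified by the optimal neuron-wise convex relaxation. The weights need not be random. The result holds for $p$-norms with $2\le p\le\infty$. It covers ReLU and MaxPool, and also S-shaped activations when the margin is at most $\log n$. It follows from a general formula: to leading order, the length of the certified interval depends on the linear bounds only through their normalized zone volumes. The same formula shows that DeepPoly's MaxPool bounds lose a constant factor.

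## 1. Introduction

Exact robustness verification is NP-complete [10], so scalable verifiers relax each non-linear unit and propagate linear bounds. A common design principle is to minimize the *over-approximation zone* between the upper and lower bound. Such *neuron-wise tightest* bounds are known for ReLU [2, 3] and for S-shaped functions [4]. Xiao et al. [1] found them for MaxPool and reported large experimental gains for the resulting verifier, Ti-Lin.

What matters, however, is the bound on the output of the network, and a smaller zone need not improve it. Zhang et al. [6] gave counterexamples and concluded that neuron-wise tightness is neither necessary nor sufficient for network-wise tightness. Other verifiers therefore optimize their slopes against the final objective [7, 8]. All these methods are limited by the optimal neuron-wise convex relaxation, known as the *convex relaxation barrier* [9]. This leaves the question behind [1] open: does minimizing the zone come close to the barrier?

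We show that it does, once the network is wide and its biases are slightly perturbed.

- **A zone law (Theorem 1).** For arbitrary weights of bounded spectral norm, the length of a certified interval is a first-order term plus a gradient-weighted sum of normalized zone volumes, up to an explicit error.
- **Optimality (Theorems 2 and 3).** On dense networks, neuron-wise tightest bounds match the barrier up to a factor $1+o(1)$, both in output bounds and in certified radius. Optimizing slopes and intermediate bounds gains asymptotically nothing.
- **Necessity (Theorems 1(iii) and 4).** Excess zone is paid for in full at the output. For DeepPoly's MaxPool rule the cost is a constant factor.

Our starting point is the observation in [1, Theorem 2] that the volume of a zone is determined by its height at the midpoint of the input box. We show that in a wide network, a point of the relaxation keeps almost all relevant units near their midpoints. The midpoint is therefore the only place where the quality of a bound matters.

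## 2. Related work

**Tight linear approximation.** Area and volume criteria guide the bounds in [1–4], and MaxLin [5] applies one to ReLU+MaxPool blocks. These guarantees concern a single unit or block. Zhang et al. [6] prove network-wise optimality of a different rule for S-shaped networks with non-negative weights. Lyu et al. [7] prove that backsubstitution solves the relaxation exactly once the lines are fixed, and that pointwise tighter lines give tighter outputs. That does not compare lines which cross, as competing rules usually do. To our knowledge, no earlier result shows that a local rule attains the barrier for a general class of multilayer networks with weights of both signs.

**The barrier and average-case analysis.** Salman et al. [9] defined the barrier and found experimentally that it improves only modestly on a greedy relaxation. Relaxations that use more than the input box of a unit can pass it [11], and they are outside our comparison. Propagation errors in random networks are studied in [12, 13]. We instead use smoothed analysis [14]. Soltanalian [15] shows that parameter noise does not make *exact* verification easy. Our expansion of a neuron into one error term per unit is in the spirit of zonotope analysis [16].

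## 3. Preliminaries

### 3.1 Certified robustness bound

A network with $L$ hidden layers computes $y^0=x$ and $z^k=W_ky^{k-1}+b_k$ for $k\le L+1$. The coordinates of $z^k$ are the *neurons* of layer $k$. For $k\le L$ they are split into disjoint windows of fixed size. *Gate* $j$ outputs $y_j=f(\mathbf z_j)$, where $\mathbf z_j$ is its window. The last layer is one neuron $o$, whose value $F(x)$ is the margin of the true label over a competitor. A fixed number of competitors is handled by a union bound.

The function $f$ may depend on the layer. It is Lipschitz, and its gradient is Lipschitz on each open cell cut out by finitely many *break hyperplanes*. Examples are ReLU, Sigmoid, Tanh, Arctan, MaxPool, and any of these activations followed by MaxPool.

The input region is $\{x:\|x-x_0\|_p\le\epsilon\}$ with $2\le p\le\infty$, and $\|\cdot\|_*$ is the dual norm. A superscript $\circ$ marks values at $x_0$. For a neuron $v$ and an earlier gate $j$, the gradients at $x_0$ are
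$$a_v=\partial z_v/\partial x,\qquad \lambda_{vj}=\partial z_v/\partial y_j .$$

A verifier $V$ gives each neuron an interval $[z_v^\circ-d_v^-,\,z_v^\circ+d_v^+]$ of length $d_v=d_v^-+d_v^+$. It *certifies* $\epsilon$ if $d_o^-<F(x_0)$. Its *certified robustness bound* $\epsilon_V$ is the supremum of the radii it certifies, or $0$ if there are none.

### 3.2 Linear approximation

**Definition 1 (Neuron-wise verifier).** Layers are processed in order. Given the box $B_j$ formed by the intervals in window $j$, the verifier picks a convex $l_j$ and a concave $u_j$ with $l_j\le f\le u_j$ on $B_j$. The interval of a neuron is its range over the input region, subject to $l_j(\mathbf z_j)\le y_j\le u_j(\mathbf z_j)$ at all earlier gates.

For linear $l_j,u_j$, backsubstitution computes these ranges [7, Theorem 1].

Let $H_B$ and $h_B$ be the concave and convex envelopes of $f$ on $B$. The barrier is the verifier OPT that uses $u_j=H_{B_j}$ and $l_j=h_{B_j}$. By induction on layers, its intervals grow with $\epsilon$ and lie inside those of every neuron-wise verifier. This includes verifiers that choose different bounds for different target neurons.

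Let $\mathbf m_j$ be the midpoint of $B_j$, and put
$$Z_j=(u_j-l_j)(\mathbf m_j),\qquad Z_j^{\min}=(H_{B_j}-h_{B_j})(\mathbf m_j).$$
For linear bounds the zone has volume $Z_j\operatorname{vol}(B_j)$. Supporting planes of the envelopes at $\mathbf m_j$ attain the minimum $Z_j=Z_j^{\min}$.

**Definition 2 (Zone-minimal verifier).** A verifier is *zone-minimal* if it uses linear bounds with $Z_j=Z_j^{\min}$ at every gate.

Ti-Lin's bounds have this property for MaxPool [1, Theorems 1 and 3]. We treat ReLU+MaxPool as the single gate $\max(0,z_1,\dots,z_q)$, to which Ti-Lin applies with an extra input confined to $[0,0]$. Relaxing the two operations separately need not be zone-minimal.

**Definition 3 (Regular verifier).** Fix $K\ge2$, and give windows the 1-norm. A verifier is *regular* if the following holds at every gate. Whenever $f-A$ is $w$-Lipschitz on $B_j$ for an affine $A$, both $u_j-f$ and $f-l_j$ are $Kw$-Lipschitz and at most $Kw\operatorname{diam}B_j$ on $B_j$.

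For ReLU and MaxPool, this asks for exactness on stable gates, bounded slopes, and gaps of at most the order of the box size. OPT and all zone-minimal verifiers are regular (Lemma 1).

### 3.3 Smoothed networks

**Definition 4.** Fix arbitrary $x_0$, $W_k$ and $\bar b_k$, with at most $n$ coordinates in every layer, including the input, and with spectral norms $\|W_k\|\le K$. The *smoothed network* has biases $b_k=\bar b_k+\gamma^k$, where all entries of the $\gamma^k$ are independent $N(0,\sigma^2)$.

It is *dense* if, in addition:

- no gate function is affine;
- $\|x_0\|_2$ and all $\|\bar b_k\|_2$ are at most $K\sqrt n$;
- every row of every $W_k$ has at least $n/K$ entries $\ge1/(K\sqrt n)$ and at least $n/K$ entries $\le-1/(K\sqrt n)$.

The conditions on the weights are deterministic and correspond to the usual $n^{-1/2}$ scaling. They allow weight sharing, as in convolutions with a fixed image size and many channels.

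Throughout, $L,K,p$, $\sigma>0$ and the gate functions are fixed, and $n$ is sufficiently large. Constants $c,C>0$ may depend on the fixed data. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $n^{-\omega(1)}$.

## 4. Neuron-wise tightest bounds attain the barrier

### 4.1 The zone law

Define the scales
$$r_1=\epsilon\, n^{1/2-1/p},\qquad r_{k+1}=r_k+\sqrt n\,r_k^2 .$$
Informally, $r_k$ is the size of an interval in layer $k$. About $nr_k$ gates are unstable, and each adds a zone of height $r_k$ with weight $n^{-1/2}$. Thus $r_k-r_1$ is the scale of the accumulated relaxation error.

**Theorem 1.** *Fix $\delta>0$ and a smoothed network, and let $1/n\le r_1\le n$. For each neuron $v$ of layer $k$ there is a random variable $e_v\ge0$, depending only on the biases of earlier layers, with*
$$(\mathbb E e_v^2)^{1/2}\le n^{\delta}\big(n^{-1/8}+(nr_1)^{-1/2}\big)(r_k-r_1).$$
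*W.o.p. the following hold simultaneously for all neurons, all regular verifiers and all radii $\epsilon'\le\epsilon$:*

*(i)* $\ \big|d_v-2\epsilon'\|a_v\|_*-\sum_j|\lambda_{vj}|Z_j\big|\le e_v$;

*(ii)* $\ 0\le d_v^\pm-d_v^{\pm,\mathrm{OPT}}\le e_v$ *if the verifier is zone-minimal;*

*(iii)* $\ d_v-d_v^{\mathrm{OPT}}\ge\sum_j|\lambda_{vj}|(Z_j-Z_j^{\min})-e_v$.

The coefficients in (i) are the ordinary gradients of the network. The slopes chosen by the verifier enter only through $Z_j$.

### 4.2 Network-wise tightest property

**Theorem 2.** *Fix $\delta>0$ and a dense smoothed network, and let $r_1\ge n^{-1/2}$ and $r_L\le1$. With probability at least $1-n^{-1/8+\delta}$, every zone-minimal verifier satisfies*
$$d_o^\pm\le(1+n^{-1/16})\,d_o^{\pm,\mathrm{OPT}}.$$

**Theorem 3.** *Fix $\delta>0$ and a dense smoothed network. With probability at least $1-n^{-1/16+\delta}$ the following holds. If all gates are convex, or if $F(x_0)\le\log n$, then every zone-minimal verifier $V$ satisfies*
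$$\epsilon_V\ge(1-n^{-1/16})\,\epsilon_{\mathrm{OPT}}.$$

The proofs are in the Appendix.

A toy example shows that some hypothesis is needed. Let $F(x)=1+\mathrm{ReLU}(x)$ and $x_0=1$. The neuron-wise tightest lower bound is $y\ge x$, so $\epsilon_V=2$, whereas $\epsilon_{\mathrm{OPT}}=\infty$. The rule fails because the worst-case input sits at an end of the interval.

To push a neuron to an end of its interval, a point of the relaxation must align with that neuron's incoming weights. In a dense network of bounded spectral norm, one point can do so for only a small fraction of the neurons. This alone is not enough, since the unstable gates are also a small fraction. The bias noise prevents the two sets from coinciding.

## 5. Comparison with other linear bounds

When no input of a MaxPool gate dominates the others, DeepPoly [3] bounds the gate above by the largest upper endpoint, and below by the input with the largest lower endpoint. This rule is regular. Xiao et al. [1] found experimentally that Ti-Lin improves on it. In our model the improvement can be proved, even if only one layer uses the rule.

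**Theorem 4.** *Consider a dense smoothed network whose last hidden layer is MaxPool. Let $r_1\ge n^{-1/2+\delta}$ and $r_L\le n^{-\delta}$ for a fixed $\delta>0$. Take a regular verifier whose bounds at a gate depend only on its box, and which uses DeepPoly's rule in layer $L$. With probability $1-o(1)$, its output interval is at least $1+c$ times as long as that of every zone-minimal verifier.*

## 6. Conclusion

On wide dense networks with smoothed biases, minimizing the over-approximation zone is asymptotically optimal among all neuron-wise convex relaxations, and excess zone passes directly to the output.

The results are asymptotic at fixed depth, and we make no numerical claim for existing benchmarks. They compare neuron-wise verifiers with one another and do not say that the barrier is close to exact verification. Denseness requires an input dimension comparable to the width, and the noise is independent across neurons. Overlapping windows, growing depth and $p<2$ remain open.

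## References

1. Y. Xiao et al. Tightening robustness verification of MaxPool-based neural networks via minimizing the over-approximation zone. CVPR 2025; arXiv:2211.09810.
2. H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS 2018.
3. G. Singh, T. Gehr, M. Püschel, M. Vechev. An abstract domain for certifying neural networks. POPL 2019.
4. P. Henriksen, A. Lomuscio. Efficient neural network verification via adaptive refinement and adversarial search. ECAI 2020.
5. Y. Xiao et al. Towards general robustness verification of MaxPool-based convolutional neural networks via tightening linear approximation. CVPR 2024.
6. Z. Zhang, Y. Wu, S. Liu, J. Liu, M. Zhang. Provably tightest linear approximation for robustness verification of sigmoid-like neural networks. ASE 2022.
7. Z. Lyu et al. Fastened CROWN: Tightened neural network robustness certificates. AAAI 2020.
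8. K. Xu et al. Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers. ICLR 2021.
9. H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS 2019.
10. G. Katz et al. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV 2017.
11. C. Tjandraatmadja et al. The convex relaxation barrier, revisited. NeurIPS 2020.
12. On the tightness of linear relaxation based robustness certification methods. arXiv:2210.00178, 2022.
13. Y. Mao, M. N. Müller, M. Fischer, M. Vechev. Understanding certified training with interval bound propagation. ICLR 2024.
14. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM 51(3), 2004.
15. M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
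16. G. Singh et al. Fast and effective robustness certification. NeurIPS 2018.

## 7. Appendix

### 7.1 Notation and two lemmas

The letters $s,t,v$ denote neurons, and $i,j$ denote gates. We write $s\in j$ when $s$ is in window $j$. For boxes, $\operatorname{dist}(B,B')$ is the sum of the absolute differences of corresponding endpoints.

**Lemma 1.** *Suppose $A$ is affine and $f-A$ is $w$-Lipschitz on a box containing $B$ and $B'$. For $\mathbf z\in B$ and $\mathbf z'\in B'$,*
$$|(H_B-f)(\mathbf z)-(H_{B'}-f)(\mathbf z')|\le2w\big(\|\mathbf z-\mathbf z'\|_1+\operatorname{dist}(B,B')\big).$$
*The same holds for $f-h$. OPT and all zone-minimal verifiers are regular.*

*Proof.* We may take $A=0$. Write $H_B(\mathbf z)=\mathbb Ef(X)$ for a random $X\in B$ with mean $\mathbf z$. Project $X$ onto $B'$, which moves it by at most $\operatorname{dist}(B,B')$. Then, in each coordinate, contract toward one endpoint of $B'$ until the mean is $\mathbf z'$.

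Within a coordinate all these contraction moves have the same sign. Their expected total length therefore equals the change in mean, which is at most $\operatorname{dist}(B,B')+\|\mathbf z-\mathbf z'\|_1$. Hence
$$H_{B'}(\mathbf z')\ge H_B(\mathbf z)-w\big(2\operatorname{dist}(B,B')+\|\mathbf z-\mathbf z'\|_1\big).$$
Symmetry and the Lipschitz bound on $f$ give the inequality. For $h$, replace $f$ by $-f$.

Taking $B'=B$ shows that $H_B$ is $w$-Lipschitz. Thus $H_B-f$ is $2w$-Lipschitz, and it vanishes at the vertices. A plane $u$ supporting $H_B$ at the midpoint has slopes at most $w$ in absolute value along all non-degenerate coordinates. So $u-f$ is $2w$-Lipschitz as well. It is at most $w\operatorname{diam}B$ at the midpoint, and hence at most $2w\operatorname{diam}B$ everywhere. Lower bounds are symmetric. ∎

Fix a small $\kappa>0$ and put $R_k=n^{3^k\kappa}r_k$. We write $X\lesssim Y$ for $X\le n^{C\kappa}Y$, where $C$ depends only on $L$.

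For a gate $j$ of layer $\ell$, let $Q_j$ be the cube with center $\mathbf z_j^\circ$ and half-side $R_\ell$. Let $T_j$ be the tangent of $f$ at $\mathbf z_j^\circ$, which exists almost surely. Put
$$\omega_j=\min\{1,\ R_\ell+\mathbf 1[Q_j\text{ meets a break hyperplane}]\}.$$
Then $f-T_j$ is $C\omega_j$-Lipschitz on $Q_j$.

We view all random quantities as functions of the clean values $z^{\circ}$. Three facts are used repeatedly:

- $\omega_j$ depends only on $\mathbf z_j^\circ$.
- $\lambda_{vj}$ depends only on the layers strictly between those of $j$ and $v$.
- The Jacobian between any two layers has spectral norm at most $C$.

The next lemma lets us treat the $\omega_j$ as if they were independent of one another and of all other layers, including later ones.

**Lemma 2.** *Let $S$ be a set of at most $N$ gates of layer $\ell$, with $N$ fixed. Let $\Phi\in[0,1]$ be a function of the clean values in the other hidden layers. Then*
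$$\mathbb E\Big[\Phi\prod_{j\in S}\omega_j\Big]\le(C_NR_\ell\log n)^{|S|}\,\mathbb E\Phi+e^{-c\log^2n}.$$

*Proof.* The hidden clean values have joint density proportional to $\exp(-\sum_{k\le L}\|\gamma^k\|_2^2/2\sigma^2)$, where $\gamma^k=z^{\circ k}-W_ky^{\circ k-1}-\bar b_k$. Let $\Omega$ be the event that all entries of all $\gamma^k$ and $W_k^\top\gamma^k$, $k\le L$, have absolute value at most $\log n$. These entries are centered Gaussians of bounded variance, so $\Pr(\Omega^c)\le e^{-c\log^2n}$.

Fix all clean values outside the windows of $S$. Tile the space of the remaining coordinates by cubes of side $1/\log n$, and consider moving within one cube from a point of $\Omega$.

The vector $\gamma^\ell$ changes by at most $1/\log n$ in boundedly many entries. If $\ell<L$, then $\gamma^{\ell+1}$ changes by $-W_{\ell+1}\nu$, where $\nu$ is supported on $S$ and has entries $O(1/\log n)$. No other $\gamma^k$ changes. By the definition of $\Omega$, both squared norms change by $O(1)$. So the density varies by a bounded factor on each cube that meets $\Omega$.

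The uniform average of $\omega_j$ over a cube is at most $CR_\ell\log n$. Since windows are disjoint, the average of the product is the product of the averages. Sum over the cubes, multiply by $\Phi$, and integrate over the fixed coordinates. ∎

### 7.2 Proof of Theorem 1

**Step 1: every box lies in its cube.** Let $w_j\in[0,C]$ be weights on the gates of layer $\ell$ that depend only on other layers and satisfy $\sum_j w_j\le A$. Expanding the power and applying Lemma 2 gives, for each fixed $N$,
$$\mathbb E\Big(\sum_jw_j\omega_j\Big)^N\le C_N(1+AR_\ell\log n)^N .$$
Apply this to $w_j=|\lambda_{vj}|$ with $A=C\sqrt n$, and to $w_j=1$ with $A=n$. By Markov's inequality, w.o.p., for all $v$ and $\ell$,
$$\sum_{j\text{ in layer }\ell}|\lambda_{vj}|\omega_j\le n^\kappa(1+\sqrt nR_\ell),\qquad\sum_{j\text{ in layer }\ell}\omega_j\le n^{1+\kappa}R_\ell. \tag{1}$$
The rest of Step 1 and Steps 2–4 are deterministic given (1).

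Let $\mathcal D$ be the set of vectors $\Delta$, indexed by neurons, of the form
$$\Delta_v=\langle a_v,x'\rangle+\sum_j\lambda_{vj}\xi_j, \tag{2}$$
where $\|x'\|_2\le r_1$, and $|\xi_j|\le\omega_jR_\ell$ for $j$ in layer $\ell$. For $\Delta\in\mathcal D$ and $v$ in layer $k$, (1) gives
$$|\Delta_v|\le Cr_1+n^\kappa\sum_{\ell<k}R_\ell(1+\sqrt nR_\ell)=o(R_k). \tag{3}$$

For any point of a relaxation, $z-z^\circ$ is given exactly by the right side of (2), with $x'=x-x_0$ and $\xi_j=y_j-T_j(\mathbf z_j)$. Here $\|x'\|_2\le r_1$, because $p\ge2$.

If $B_j\subseteq Q_j$, regularity makes $u_j-T_j$ and $l_j-T_j$ both $C\omega_j$-Lipschitz and bounded by $C\omega_jR_\ell$ on $B_j$. Induction on layers, using (3), now shows that $B_j\subseteq Q_j$ for all $j$, and that every feasible point has $z-z^\circ\in C\mathcal D$.

**Step 2: expansion at the clean point.** Define
$$D_v=\sup_{\Delta\in\mathcal D}\sum_j|\lambda_{vj}|\,\omega_j\sum_{s\in j}|\Delta_s| .$$
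With $\lambda^\pm=\max(\pm\lambda,0)$, put
$$\Lambda_v^\pm(\alpha,\beta)=\epsilon'\|a_v\|_*+\sum_j(\lambda_{vj}^\pm\alpha_j+\lambda_{vj}^\mp\beta_j).$$
Let $\alpha_j^\circ=(u_j-f)(\mathbf z_j^\circ)$ and $\beta_j^\circ=(f-l_j)(\mathbf z_j^\circ)$. We claim that
$$d_v^\pm=\Lambda_v^\pm(\alpha^\circ,\beta^\circ)+O(D_v). \tag{4}$$

Given $\mathbf z_j$, the slack $\xi_j$ ranges over an interval whose ends are within $C\omega_j\|\mathbf z_j-\mathbf z_j^\circ\|_1$ of $-\beta_j^\circ$ and $\alpha_j^\circ$. Substituting in (2) gives the upper bound on $d_v^+$.

For the lower bound, choose $x$ to maximize $\langle a_v,x\rangle$. Then, layer by layer, set $y_j=u_j(\mathbf z_j)$ if $\lambda_{vj}\ge0$ and $y_j=l_j(\mathbf z_j)$ otherwise. This point is feasible and attains $\Lambda_v^+$ up to $O(D_v)$. The case of $d_v^-$ is symmetric.

**Step 3: passing to midpoints.** Define recursively
$$\eta_v=D_v+\sum_j|\lambda_{vj}|\,\omega_j\hat\eta_j,\qquad\hat\eta_j=\min\Big\{R_\ell,\sum_{s\in j}\eta_s\Big\}\quad(j\text{ in layer }\ell).$$
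These quantities do not depend on the verifier or on $\epsilon'$, and $\eta_v$ depends only on layers before that of $v$.

By (4), the midpoint $m_s$ of neuron $s$ satisfies
$$m_s-z_s^\circ=\tfrac12(d_s^+-d_s^-)=\tfrac12\sum_i\lambda_{si}(\alpha_i^\circ-\beta_i^\circ)+O(D_s).$$
The main terms, taken over all $s$, form a single vector of $C\mathcal D$. By Step 1 the remainder is also $O(R_\ell)$ for $s$ in layer $\ell$. Therefore
$$\sum_j|\lambda_{vj}|\,\omega_j\|\mathbf m_j-\mathbf z_j^\circ\|_1\le C\eta_v. \tag{5}$$

Put $\alpha_j=(u_j-f)(\mathbf m_j)$ and $\beta_j=(f-l_j)(\mathbf m_j)$. Regularity, (4) and (5) give
$$d_v^\pm=\Lambda_v^\pm(\alpha,\beta)+O(\eta_v). \tag{6}$$
Adding the two signs proves (i) with error $O(\eta_v)$.

**Step 4: comparison with OPT.** Define reference values layer by layer by
$$\rho_v^\pm=\Lambda_v^\pm(\tilde\alpha,\tilde\beta),\qquad\tilde\alpha_j=(H_{\tilde B_j}-f)(\mathbf z_j^\circ),\qquad\tilde\beta_j=(f-h_{\tilde B_j})(\mathbf z_j^\circ),$$
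where $\tilde B_j=\prod_{s\in j}[z_s^\circ-\rho_s^-,z_s^\circ+\rho_s^+]$. If $\tilde B_j\subseteq Q_j$, then $\tilde\alpha_j,\tilde\beta_j\le C\omega_jR_\ell$. So (3) and induction give $\tilde B_j\subseteq Q_j$ for all $j$.

For OPT and for every zone-minimal verifier, $\alpha_j=(H_{B_j}-f)(\mathbf m_j)$. Lemma 1 on $Q_j$ gives
$$|\alpha_j-\tilde\alpha_j|\le C\omega_j\big(\|\mathbf m_j-\mathbf z_j^\circ\|_1+\operatorname{dist}(B_j,\tilde B_j)\big),$$
and likewise for $\beta_j$. For these verifiers we deduce
$$|d_v^\pm-\rho_v^\pm|\le C\eta_v. \tag{7}$$
Indeed, (7) in earlier layers and containment in $Q_j$ give $\operatorname{dist}(B_j,\tilde B_j)\le C\hat\eta_j$. Then (5) and (6) give (7) for $v$. Applying (7) to both verifiers proves (ii) with error $O(\eta_v)$.

For any regular verifier, Lemma 1 gives
$$Z_j^{\min}\ge(H_{B_j}-h_{B_j})(\mathbf z_j^\circ)-C\omega_j\|\mathbf m_j-\mathbf z_j^\circ\|_1 .$$
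Since $B_j$ contains OPT's box, the first term on the right is at least OPT's $\alpha_j^\circ+\beta_j^\circ$. Combining this with (i), (5), and (4) for OPT proves (iii) with error $O(\eta_v)$.

Set $e_v=C\eta_v$, with $C$ large enough to cover all these errors and (7).

**Step 5: the size of the error.** Put $\theta=n^{-1/8}+(nr_1)^{-1/2}$ and $\Gamma_\ell=\sqrt n\,r_\ell^2$. Then $\sum_{\ell<k}\Gamma_\ell=r_k-r_1$, and
$$n^{3/4}r_\ell^4+r_\ell^3\le\theta^2\Gamma_\ell^2. \tag{8}$$
All random quantities below are at most $n^{O(1)}$, and the claimed bounds are at least $n^{-O(1)}$. We may therefore ignore both the failure of (1) and the additive term in Lemma 2.

We have $D_v\le\sum_{0\le\ell'<\ell<k}D_{\ell\ell'}$, where
$$D_{\ell\ell'}=\sup_\xi\sum_{s\text{ in layer }\ell}w_s|(J\xi)_s| .$$
Here $\bar\lambda_s=|\lambda_{vj}|$ and $w_s=\bar\lambda_s\omega_j$ for $s\in j$. The matrix $J$ is the Jacobian from $y^{\ell'}$ to $z^\ell$. The vector $\xi$ ranges over the slacks of layer $\ell'$ allowed in (2), or over $x'$ when $\ell'=0$.

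For $\ell'\ge1$, let $G=\operatorname{diag}(\omega_iR_{\ell'})$. Then $\xi=G^{1/2}\zeta$ with $\|\zeta\|_2^2\le\operatorname{tr}G\lesssim nr_{\ell'}^2$, by (1). For $\ell'=0$, take $G=I$, so that $\|\zeta\|_2^2\le r_1^2$. With $M=JGJ^\top$, Cauchy–Schwarz gives
$$\Big(\sum_sw_s|(J\xi)_s|\Big)^2\le\|\zeta\|_2^2\sum_{s,t}w_sw_t|M_{st}| .$$

Neither $\bar\lambda$ nor $M$ depends on layer $\ell$. Apply Lemma 2 separately to pairs in different windows and to pairs in one window. Using $\|\bar\lambda\|_2\le C$, $\omega_j^2\le\omega_j$ and $|M_{st}|\le(M_{ss}+M_{tt})/2$, we obtain
$$\mathbb E\sum_{s,t}w_sw_t|M_{st}|\lesssim r_\ell^2\,\mathbb E\|M\|_F+r_\ell\,\mathbb E\sum_s\bar\lambda_s^2M_{ss}.$$

For $\ell'\ge1$, neither $\bar\lambda$ nor $J$ depends on layer $\ell'$. A second use of Lemma 2 gives
$$\mathbb E\|M\|_F\le C\,\mathbb E\|G\|_F\lesssim r_{\ell'}\sqrt{nr_{\ell'}},$$
$$\mathbb E\sum_s\bar\lambda_s^2M_{ss}=R_{\ell'}\sum_{s,i}\mathbb E[\bar\lambda_s^2J_{si}^2\omega_i]\lesssim r_{\ell'}^2 .$$
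Since $r_\ell\ge r_{\ell'}$ and $r_\ell\ge\sqrt n\,r_{\ell'}^2$, it follows that
$$\mathbb ED_{\ell\ell'}^2\lesssim n^{3/2}r_{\ell'}^{7/2}r_\ell^2+nr_{\ell'}^4r_\ell\le n^{3/4}r_\ell^4+r_\ell^3 .$$

For $\ell'=0$ we have $\|M\|_F\le C\sqrt n$ and $M_{ss}\le C$. This gives the smaller bound $r_1^2(\sqrt n\,r_\ell^2+r_\ell)$. By (8), $(\mathbb ED_v^2)^{1/2}\lesssim\theta(r_k-r_1)$.

We now prove the same bound for $\eta_v$ by induction on the layer. In layer 1, $\eta_v=0$. For $j$ in layer $\ell$, the variable $\hat\eta_j\le R_\ell$ depends only on earlier layers. Lemma 2, Cauchy–Schwarz and the induction hypothesis give
$$\mathbb E\Big(\sum_{j\text{ in layer }\ell}|\lambda_{vj}|\omega_j\hat\eta_j\Big)^2\lesssim r_\ell^2\sum_j\mathbb E\hat\eta_j^2+r_\ell^3\lesssim n\theta^2r_\ell^4+r_\ell^3\lesssim\theta^2\Gamma_\ell^2 .$$
Summing the square roots over $\ell<k$ completes the induction. Taking $\kappa$ small in terms of $\delta$ proves the theorem. ∎

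### 7.3 Proof of Theorem 2

**Lemma 3.** *Suppose the network is dense, $r_1\ge n^{-1/2}$ and $r_L\le1$. Then w.o.p. every neuron $v$ of every layer $k$ satisfies $\rho_v^\pm\ge cr_k$ and $d_v^{\pm,\mathrm{OPT}}\ge cr_k$ at radius $\epsilon$.*

*Proof.* In layer 1 both quantities equal $\epsilon$ times the dual norm of a row of $W_1$. By denseness this is at least $cr_1$.

Assume the claim for layer $\ell$. Let $r=c'r_\ell$, with $c'$ small enough that every box there contains the cube of half-side $r$ around its clean point.

Since $f$ is not affine, its distributional Hessian is non-zero. So there are a unit vector $\mathbf e$ and a smooth, compactly supported $\psi\ge0$ with $\int f\,\partial_{\mathbf e}^2\psi\ne0$. Assume this integral is positive. Otherwise, exchange the roles of the two envelopes and of positive and negative weights. Put
$$S(\mathbf z)=\tfrac12\big(f(\mathbf z+r\mathbf e)+f(\mathbf z-r\mathbf e)\big)-f(\mathbf z),\qquad S_+=\max(S,0).$$
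Moving the second difference onto $\psi$ gives $\int S\psi\ge cr^2$ when $c'$ is small. Also $S_+\le Cr$, and the upper envelope exceeds $f$ at $\mathbf z_j^\circ$ by at least $S_+(\mathbf z_j^\circ)$.

Given the earlier layers, the $\mathbf z_j^\circ$ of layer $\ell$ are independent Gaussians. Their means have total squared norm at most $Cn$ w.o.p., so all but $n/(2K)$ gates have a mean of bounded norm. For these gates the density is bounded below on the support of $\psi$, and hence $\mathbb ES_+(\mathbf z_j^\circ)\ge cr^2$.

For $v$ in layer $\ell+1$, at least $n/(2K)$ such gates have weight $\lambda_{vj}\ge1/(K\sqrt n)$. By Chernoff's bound, their values of $S_+$ sum to at least $cnr^2$, except with probability $e^{-cnr}\le e^{-c\sqrt n}$. Therefore
$$\rho_v^+\ge c\sqrt n\,r_\ell^2\ge cr_{\ell+1}/2,$$
where we used $\sqrt n\,r_\ell\ge1$.

The same bound holds for OPT. Keep the input and all earlier gates at their clean values, and raise only these gates to their upper envelopes. The negative weights give the bounds on $\rho_v^-$ and $d_v^{-,\mathrm{OPT}}$. A union bound over $v$ completes the induction. ∎

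In Theorem 2 we have $(nr_1)^{-1/2}\le n^{-1/4}$. Apply Theorem 1 with $\delta/3$, followed by Markov's inequality. For any fixed $c>0$, this gives
$$\Pr\big(e_o>cn^{-1/16}r_{L+1}\big)=o(n^{-1/8+\delta}). \tag{9}$$
Theorem 1(ii) and Lemma 3 finish the proof. ∎

### 7.4 Proof of Theorem 3

Let $\mu=F(x_0)$ and $\tau=n^{-1/16}$. If $\mu\le0$, both radii are zero. Given the hidden layers, $\mu$ is Gaussian with variance $\sigma^2$. At a cost of $O(n^{-1/4})$ in probability, we may therefore assume $\mu\ge n^{-1/4}$.

Let $\epsilon_-$ be the radius with $r_1=n^{-1/2}$. At that radius $r_{L+1}=O(n^{-1/2})$. By (3), w.o.p. $V$ and OPT certify $\epsilon_-$, and $\rho_o^-(\epsilon_-)<\mu$. Note also that doubling $\epsilon$ multiplies $r_{L+1}$ by a bounded factor.

**Convex gates.** Write $\rho=\rho_o^-$. As a function of the radius it is non-decreasing, and it is continuous by Lemma 1. Moreover,
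$$\rho(t\epsilon)\ge t\rho(\epsilon)\qquad(t\ge1). \tag{10}$$
To see this, note that $\tilde\beta_j=0$, and that convexity gives
$$f(\mathbf z^\circ+t(X-\mathbf z^\circ))-f(\mathbf z^\circ)\ge t\,\big(f(X)-f(\mathbf z^\circ)\big).$$
So dilating a box by $t$ about its clean point multiplies $\tilde\alpha_j$ by at least $t$. Induction on layers gives (10).

Let $\epsilon_+$ be the radius with $r_L=1$. W.o.p. $\mu\le C\sqrt n$, while $\rho(\epsilon_+)\ge c\sqrt n$ by Lemma 3. By (10) and continuity, $\rho(\epsilon^*)=\mu$ for some $\epsilon^*\in[\epsilon_-,C'\epsilon_+]$.

Consider the $O(\log n)$ radii $2^i\epsilon_-$ up to $4C'\epsilon_+$. Apply Lemma 3 at those not exceeding $\epsilon_+$. One of these lies below $\epsilon^*$ and within a bounded factor of it. Hence $r_{L+1}(4\epsilon^*)\le C\mu$.

Apply (9) at all radii of the grid, and use (7) at one lying in $[2\epsilon^*,4\epsilon^*]$. Except with probability $O(n^{-1/8+\delta}\log n)$, both $V$ and OPT then satisfy
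$$|d_o^--\rho|<\tau\mu/2\quad\text{at every radius up to }2\epsilon^* .$$
By (10), $V$ certifies $(1-\tau/2)\epsilon^*$, and OPT does not certify $(1+\tau/2)\epsilon^*$. Since OPT is monotone, $\epsilon_V\ge(1-\tau)\epsilon_{\mathrm{OPT}}$.

**General gates with $\mu\le\log n$.** Use the grid $(1+\tau)^i\epsilon_-$, stopping at the first radius with $r_{L+1}\ge\log^2n$. It has $O(\tau^{-1}\log n)$ points, all with $r_L\le1$. By Lemma 3, w.o.p. OPT does not certify the last one.

Suppose OPT certifies a grid point and $V$ does not. By Theorem 1(ii),
$$d_o^{-,\mathrm{OPT}}<\mu\le d_o^{-,\mathrm{OPT}}+e_o .$$
Neither end depends on the output bias. This event therefore has probability at most $C\,\mathbb Ee_o\le n^{-1/8+\delta/2}$, by Theorem 1 with $\delta/3$.

By a union bound, the two verifiers agree on the whole grid except with probability $o(n^{-1/16+\delta})$. Then $V$ certifies the last grid point that OPT certifies, so $\epsilon_{\mathrm{OPT}}\le(1+\tau)\epsilon_V$. ∎

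### 7.5 Proof of Theorem 4

Take $\kappa$ small enough that $R_\ell\le r_{\ell+1}$ for all $\ell\le L$, and $R_L\le1$.

**Upper bound for zone-minimal verifiers.** We show that w.o.p. $\rho_v^\pm\le Cr_k$ in each layer $k$. This is clear for $k=1$. Let $v$ be in layer $\ell+1$. As in (3), the input and the layers before $\ell$ contribute $o(R_\ell)$ to $\rho_v^\pm$.

By induction, a gate of layer $\ell$ has $\tilde\alpha_j+\tilde\beta_j\le Cr_\ell\omega_j'$, where $\omega_j'$ is defined like $\omega_j$ with $Cr_\ell$ in place of $R_\ell$. Given the earlier layers, the $\omega_j'$ are independent and have mean $O(r_\ell)$. Bernstein's inequality gives, w.o.p.,
$$\sum_{j\text{ in layer }\ell}|\lambda_{vj}|\omega_j'\le C\sqrt n\,r_\ell+\log^2n=O(\sqrt n\,r_\ell).$$
This completes the induction.

**Excess zone of DeepPoly.** Condition on the layers before $L$. This fixes the given verifier's values $d_s^\pm$ in layer $L$. By Lemma 3 and Step 1, w.o.p. they lie in $[c_0r_L,1]$ for a constant $c_0>0$.

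As in Lemma 3, at least $n/(2K)$ gates have a bounded mean and $|\lambda_{oj}|\ge1/(K\sqrt n)$. For each of them, independently and with probability at least $cr_L$, the two largest upper endpoints $U_1\ge U_2$ satisfy
$$c_0r_L/2\le U_1-U_2\le c_0r_L .$$
The lower endpoint $U_1'$ of the first input is then below $U_2$. No input dominates, so DeepPoly uses the constant upper bound $U_1$.

The linear function $U_2+(U_1-U_2)(z_1-U_1')/(U_1-U_1')$ is also a valid upper bound, and its midpoint value is $(U_1+U_2)/2$. Hence $Z_j-Z_j^{\min}\ge c_0r_L/4$. Chernoff's bound gives, w.o.p.,
$$\sum_j|\lambda_{oj}|(Z_j-Z_j^{\min})\ge c\sqrt n\,r_L^2\ge cr_{L+1}/2 .$$

By (9), $e_o=o(r_{L+1})$ with probability $1-o(1)$. Theorem 1(ii) and (iii) then show that the given verifier's interval exceeds every zone-minimal one in length by $\Omega(r_{L+1})$. By (7) and the first part of the proof, zone-minimal intervals have length $O(r_{L+1})$. The ratio of the lengths is therefore at least $1+c$. ∎
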